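# Evolutionary Trees cannot be Learned Robustly in Polynomial Time in the Two-State General Markov Model, if Noisy Parity is Subexponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cryan, Goldberg and Goldberg showed that two-state Markov Evolutionary Trees can be PAC-learned in polynomial time. We ask how much contamination of the samples such an algorithm can tolerate. With unlimited time, a small constant fraction is harmless. We show that no polynomial-time algorithm tolerates a fraction $n^{-1/4+\gamma}$, where $n$ is the number of leaves and $\gamma>0$ is any constant, assuming that noisy parity in dimension $r$ cannot be solved in time $2^{O(\sqrt r)}$. This holds for trees of height two, for every hypothesis whose probabilities can be evaluated, and for any constant error below the maximum. Assuming instead that planted constraint satisfaction problems are hard, the bound becomes $n^{-1/2+\gamma}$. A polynomial-time algorithm matches the exponent $1/2$ on a class containing the hard instances: irreversible trees with small clades and leaf probabilities that are not too small.

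## 1 Introduction

A two-state *Markov Evolutionary Tree* (MET) is a rooted tree with a distribution on $\{0,1\}$ at the root and a $2\times2$ stochastic matrix on each edge. A bit is drawn at the root and passed down through the matrices. The bits at the $n$ leaves form one sample. We identify a MET with its distribution on $\{0,1\}^n$, and write $\mathrm{var}(M,M')=\sum_x|M(x)-M'(x)|$, which is at most 2.

Cryan, Goldberg and Goldberg [5] proved that every MET can be learned to within $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. Their theorem requires every sample to come from the target. In a real alignment, some sites are misaligned or have a different history. We call $(1-\eta)M+\eta R$, where $R$ is any distribution, an *$\eta$-contamination* of $M$. We consider learning $M$ from independent samples of such a distribution.

Two facts are immediate. First, the algorithm of [5] tolerates $\eta=n^{-c}$ for a large constant $c$, since it is then unlikely to see a contaminated sample. Second, there is no statistical obstacle to constant $\eta$. Rounding the parameters gives an $\epsilon$-cover of the METs of size $(n/\epsilon)^{O(n)}$. The minimum distance estimator [7] therefore has error $O(\eta+\epsilon)$ after $O(n\epsilon^{-2}\log(n/\epsilon))$ samples. We show, under the assumptions below, that polynomial time forces $\eta$ to be polynomially small.

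Our lower bounds apply to an undemanding form of learning. An algorithm *weakly learns* a class at contamination $\eta$ if the following holds for some constant $\epsilon>0$. Given samples from any $\eta$-contamination of any $M$ in the class, with probability at least $\epsilon$ it outputs a distribution $H$ with $\mathrm{var}(M,H)\le2-\epsilon$. The hypothesis is given as an *evaluator* [15], that is, a circuit computing $H(x)$ from $x$. This covers METs with any number of hidden states.

The hard targets have a simple form. A *loss tree* is a MET whose root is always 1 and in which a 0 never turns into a 1. It describes a gene that can be lost but not regained. A loss tree is *$k$-bounded* if each child of the root has at most $k$ leaves in its subtree, and each leaf is 1 with probability at least $1/k$.

In the *noisy parity problem* with dimension $r$ and noise $\nu$, we receive independent pairs $(\xi,y)$ with $\xi$ uniform in $\mathbb F_2^r$. Either $y=\langle\xi,z\rangle$ for a fixed secret $z$, flipped with probability $\nu$, or $y$ is an independent uniform bit. To solve the problem is to distinguish these cases with constant advantage.

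> **Assumption 1:** For some constant $\nu\in(0,1/2)$, the noisy parity problem cannot be solved in time $2^{O(\sqrt r)}$.

The best known algorithms take time $2^{\Theta(r/\log r)}$ [2]. Hardness at the level $2^{\omega(\sqrt r)}$ is an established cryptographic assumption [19]. Our main result is the following.

**Theorem 1** *Fix $\gamma\in(0,1/4)$, $\kappa>0$ and $\nu\in(0,1/2)$. Suppose that $n^\kappa$-bounded loss trees of height two can be weakly learned at contamination $n^{-1/4+\gamma}$ in time $S(n)=n^{o(\log n)}$. Then noisy parity with dimension $r$ and noise $\nu$ can be solved in time $S(n)\,\mathrm{poly}(n)$, for some $n=2^{O(\sqrt r)}$. In particular, under Assumption 1, $S$ is not a polynomial.*

If noisy parity needs time $2^{\Omega(r/\log r)}$, the theorem also excludes time $n^{o(\log n/\log\log n)}$.

A different assumption gives a better exponent. Call a function $\psi:\{\pm1\}^R\to(0,\infty)$ with mean 1 *$d$-resilient* if its Fourier coefficients of degrees $1,\dots,d-1$ vanish. Let $\sigma$ be a uniformly random assignment to $K$ Boolean variables. A *planted clause* is an $R$-tuple $(e_1,\dots,e_R)$ of literals, drawn with density $\psi(\sigma(e_1),\dots,\sigma(e_R))$ relative to the uniform distribution on all $(2K)^R$ tuples.

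> **Assumption 2:** For every $C$ there is a $d$ such that, for every fixed $d$-resilient $\psi$, no $\mathrm{poly}(K)$-time algorithm distinguishes $K^C$ planted clauses from $K^C$ uniform clauses with constant advantage.

This is the model of Feldman, Perkins and Vempala [12], except that we allow a variable to repeat within a clause. They proved the corresponding lower bound, of about $K^{d/2}$ clauses, for statistical algorithms. Strict positivity of $\psi$ excludes noiseless linear equations.

**Theorem 2** *Fix $\gamma\in(0,1/2)$ and $\kappa>0$. Under Assumption 2, no polynomial-time algorithm weakly learns $n^\kappa$-bounded loss trees of height two at contamination $n^{-1/2+\gamma}$.*

For bounded loss trees this exponent cannot be improved.

**Theorem 3** *Fix $\gamma\in(0,1)$. There is a $\mathrm{poly}(n,k,1/\eta)$-time algorithm which is given $k$, $\eta$ and samples from an $\eta$-contamination of a $k$-bounded loss tree $M$ of any height. With probability at least $2/3$ it outputs a loss tree $M'$ with*
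$$\mathrm{var}(M,M')=O\big(k^5\sqrt n\,\eta^{1-\gamma}\big).$$

Let $0<\gamma<1/2$ and $0<\kappa\le\gamma/10$. Theorem 3, applied with $\gamma/4$, learns $n^\kappa$-bounded loss trees with error $o(1)$ at contamination $n^{-1/2-\gamma}$. Under Assumption 2 they cannot even be weakly learned at contamination $n^{-1/2+\gamma}$.

The lower bounds apply to the class of all METs, but we do not prove a matching upper bound for that class. Our construction uses asymmetric matrices, so it says nothing about the symmetric (Cavender-Farris-Neyman) model.

Subsection 1.1 discusses earlier work, Subsection 1.2 outlines the proofs, and Subsection 1.3 compares trees of height one and two. Section 2 proves the lower bounds and Section 3 gives the algorithm.

### 1.1 Previous Work and Its Relation to These Results

Farach and Kannan [11] learned symmetric METs in which all pairs of leaves are well correlated. Cryan, Goldberg and Goldberg [5] removed both restrictions. Choo, Dagan, Daskalakis and Kandiros [4] improved the sample complexity in the symmetric case. All of these results assume uncontaminated samples.

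Mossel and Roch [18], following Kearns et al. [15], observed that a tree with *four* states can generate noisy parity examples exactly. The theorem of [5] stands in the way of such an argument for two states. We know of no published superpolynomial lower bound for learning two-state trees from contaminated samples.

Several related models can be learned in polynomial time with an error that depends on $\eta$ but not on $n$. They include product distributions and mixtures of two of them [8], Bayesian networks of known structure under balance conditions [3], and Ising models under Dobrushin's condition [9]. Diakonikolas, Kane and Sun [10] proved lower bounds for product distributions and high-temperature Ising models. Those bounds concern statistical query algorithms and factors that are at most logarithmic in $1/\eta$. Here the factor is a power of $n$, and the algorithm is unrestricted.

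We borrow several ideas. Dachman-Soled, Feldman, Tan, Wan and Wimmer [6] showed that the Tribes function is close to a function with no low-degree Fourier coefficients, and deduced lower bounds for agnostic classification. Section 2.2 is an analogue for distributions. The conversion of dense noisy equations into sparse ones by a code, in Section 2.5, follows the idea of Bangachev, Bresler, Tiegel and Vaikuntanathan [1]. Our algorithm uses the robust mean estimators of Hopkins and Li [13] and of Kothari, Steinhardt and Steurer [16].

### 1.2 A Synopsis of the Method

Consider Theorem 1. The leaves are divided into nearly $n$ blocks, and the leaves of each block are named by literals. In a typical sample, each block has about $\log n$ ones in random positions. The literals that are false under a secret assignment form a clade, which is lost with probability roughly $1/n$. The effect of this loss is to favour blocks in which every literal that appears is true. Summed over the blocks, the effect makes the target almost disjoint from a product distribution.

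The indicator that all of $t$ literals are true is the average of their $2^t$ parities. Each long parity can be simulated from one noisy parity example, without knowing the secret. The short parities cannot, so we replace them by the constant 1. Because the blocks are independent, the resulting change in log-likelihood has fluctuations of only about $n^{-1/4}$. The altered distribution is therefore, up to a negligible error, a slight contamination of the target.

For Theorem 2 the leaves are named by $\ell$-tuples of literals. This makes the clade sparser in its block and reduces the fluctuations towards $n^{-1/2}$.

### 1.3 Markov Evolutionary Trees and Mixtures of Product Distributions

As noted in [5], a mixture of two product distributions is a MET of height one. Such mixtures can be learned in polynomial time with error $O(\eta^{1/6})$ [8]. So height two is the least height at which our lower bounds can hold.

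Each hard target consists of independent copies of one such mixture on publicly known blocks, together with some independent leaves. If we allow edges whose output ignores their input, as the general Markov model does, then all the hard targets of a given size have the same known topology. Theorems 1 and 2 therefore also apply to learners for general METs that are told the topology.

## 2 The Lower Bounds

Both reductions use one construction. Fix an integer $\ell\ge1$ and a constant $\zeta\in(0,1/25]$. Let $\beta=2^{-\ell}$. Let $g$ be the least integer with $(1-\beta)^g\le1/2$, and let $\pi=(1-\beta)^g$, so that $1/4<\pi\le1/2$. Choose $\alpha\in(0,1)$ with $\alpha\ln(1/\alpha)+9\alpha\le\beta\zeta/2$. We take $n$ sufficiently large and put
$$p=n^{-(1-4\zeta)},\qquad \tau=\beta^{-1}\ln(1/p),\qquad \eta=n^{-(1-\beta)/2+5\zeta}.$$

Each reduction will supply a set $\mathcal E$ of *literals* and a map $\sigma:\mathcal E\to\{\pm1\}$ taking each value equally often. It will also supply a number $\theta$ and an integer $d$, with
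$$|\mathcal E|^\ell\le n^\zeta,\qquad n^{-\zeta}\le\theta\le1,\qquad 1\le d\le\alpha\tau. \tag{1}$$
Only $\sigma$ is secret. Real parameters can be rounded to $\mathrm{poly}(n)$ bits with exponentially small effect, and we ignore this rounding.

### 2.1 Step 1: Construct the target tree

Let $V=\mathcal E^\ell$, and call its elements *points*. Let $U\subset V$ consist of the points all of whose literals have $\sigma=-1$. Then $|U|=\beta|V|$. Divide the $n$ leaves into $m=\lfloor n/|V|\rfloor$ *blocks*, each a copy of $V$, and fewer than $|V|$ spare leaves.

Let $\mu$ be the following distribution on finite sequences of points: draw $t$ from the Poisson distribution with mean $\tau$, and then draw $t$ independent uniform points. A sequence determines a string in $\{0,1\}^V$, with ones at the points that occur. Under $\mu$ these bits are independent, and each is 1 with probability $q=1-e^{-\tau/|V|}$.

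Any distribution on sequences *induces* a distribution on $\{0,1\}^n$. Each block is filled from an independent sequence, and each spare leaf is 1 independently with probability $q$. Let $P$ be the product distribution induced by $\mu$.

Let $I$ be the indicator that a sequence contains no point of $U$. Then $\mathbb E_\mu I=e^{-\beta\tau}=p$. Define
$$A=\mu\cdot\frac{1+\theta I}{1+\theta p},$$
and let $M$ be the distribution induced by $A$.

**Observation 4** *$M$ is an $n^\zeta$-bounded loss tree of height two.*

**Proof:** The distribution $A$ is $\mu$ with probability $1/(1+\theta p)$, and otherwise is $\mu$ conditioned on $I=1$. In each block, give the leaves of $U$ a common parent, whose edge from the root loses a 1 with probability $\theta p/(1+\theta p)$. Attach all other leaves to the root. Let every edge into a leaf keep a 1 with probability $q$. This tree generates $M$. Its clades have at most $n^\zeta$ leaves. Each leaf is 1 with probability at least $q/2\ge\frac14\min(1,\tau n^{-\zeta})\ge n^{-\zeta}$. □

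**Lemma 5** $\sum_x\sqrt{M(x)P(x)}\le\exp(-n^\zeta/100)$.

**Proof:** Let $M_1$ and $P_1$ be the distributions of one block. The strings that vanish on $U$ have total $P_1$-probability $p$. On these strings,
$$M_1/P_1=(1+\theta)/(1+\theta p)\ge1+\theta/2\ge(1+\theta/5)^2.$$
Hence
$$1-\sum\sqrt{M_1P_1}=\tfrac12\sum\big(\sqrt{M_1}-\sqrt{P_1}\big)^2\ge p\theta^2/50.$$
The sum in the lemma is multiplicative over blocks, and $mp\theta^2\ge n^\zeta/2$ by (1). □

### 2.2 Step 2: Remove the terms of low degree

Cut a sequence of length $t$ into $s=\lfloor t/g\rfloor$ consecutive *chunks* of $g$ points and a *remainder* of fewer than $g$ points. Let $I_i$ indicate that chunk $i$ avoids $U$, and let $I_0$ indicate that the remainder does. Put $\phi_i=(I_i-\pi)/(1-\pi)$. Under $\mu$, given $t$, the $\phi_i$ are independent, have mean zero, and lie in $[-1,1]$. For $J\subseteq\{1,\dots,s\}$ define
$$a_J=\pi^{s-|J|}(1-\pi)^{|J|},\qquad f_J=I_0\prod_{i\in J}\phi_i.$$
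Since $I_i=\pi+(1-\pi)\phi_i$, we have
$$I=\sum_Ja_Jf_J,\qquad \sum_Ja_J=1,\qquad |f_J|\le1.$$

Call $(t,J)$ *long* if $t\le3\tau$ and $|J|\ge d$, and *short* otherwise. Let $\Lambda=\Lambda(t)$ be the sum of $a_J$ over the short pairs $(t,J)$. Replacing $f_J$ by 1 in every short term gives
$$G=\Lambda+\sum_{J:\,(t,J)\text{ long}}a_Jf_J.$$
The long terms have mean zero, so
$$0\le G-I\le2\Lambda,\qquad \mathbb E_\mu G=\mathbb E_\mu\Lambda. \tag{2}$$
Define the probability distributions
$$B_1=\mu\cdot\frac{1+\theta G}{1+\theta\,\mathbb E_\mu\Lambda},\qquad B_0=\mu\cdot\frac{1+\theta\Lambda}{1+\theta\,\mathbb E_\mu\Lambda}.$$
Let $D_1$ and $D_0$ be the distributions they induce. Note that $D_0$ does not depend on $\sigma$.

**Lemma 6** $m\,\mathbb E_\mu\Lambda^2\le5\eta^2n^{-\zeta}$.

**Proof:** Suppose $t\le3\tau$. Since $\alpha^{|J|-d}\ge1$ when $|J|<d$, and $1-\pi\le3\pi$,
$$\Lambda\le\alpha^{-d}\big(\pi+(1-\pi)\alpha\big)^s\le\alpha^{-d}e^{3\alpha s}\pi^s.$$
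The minimality of $g$ gives $\pi^s\le(1-\beta)^{t-(g-1)}\le2(1-\beta)^t$. Using $d\le\alpha\tau$, $s\le3\tau$ and the choice of $\alpha$, we get
$$\Lambda\le2(1-\beta)^te^{\beta\zeta\tau/2}=2(1-\beta)^tp^{-\zeta/2}.$$
For Poisson $t$ we have $\mathbb E(1-\beta)^{2t}=e^{-\tau(2\beta-\beta^2)}=p^{2-\beta}$. A Chernoff bound gives $\Pr(t>3\tau)\le e^{-\tau}\le p^{2-\beta}$, and in that case $\Lambda=1$. Thus $\mathbb E_\mu\Lambda^2\le5p^{2-\beta-\zeta}$. Finally, $m\le n$ and $(1-4\zeta)(2-\beta-\zeta)\ge2-\beta-9\zeta$, so
$$m\,\mathbb E_\mu\Lambda^2\le5n^{-(1-\beta)+9\zeta}=5\eta^2n^{-\zeta}.\qquad\square$$

### 2.3 Step 3: Show that the change is a small contamination

**Observation 7** $\mathrm{var}(D_0,P)=o(1)$.

**Proof:** The $\chi^2$-divergence of $B_0$ from $\mu$ is at most $\mathbb E_\mu\Lambda^2$. For $m$ independent copies it is at most $(1+\mathbb E_\mu\Lambda^2)^m-1$, which is $o(1)$ by Lemma 6. This bounds the square of the variation distance. □

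For $D_1$ we need more than closeness to $M$, because contamination can only add samples.

**Lemma 8** *There is an $\eta$-contamination $D$ of $M$ with $\mathrm{var}(D,D_1)\le2\exp(-n^\zeta/160)$.*

**Proof:** It suffices to prove this for the product distributions $A^m$ and $B_1^m$ on $m$-tuples of sequences. Expectations in this proof are under $A$ unless marked otherwise. Put
$$X=\frac{\theta(G-I)}{1+\theta I}\ge0,\qquad Y=\ln(1+X)\ge0,\qquad v=4\,\mathbb E_\mu\Lambda^2.$$
Then $B_1/A=(1+X)/(1+\mathbb EX)$. By (2), $\mathbb EY^2\le\mathbb EX^2\le v$. Also,
$$\mathbb EY\ge\mathbb EX-v/2\ge\ln(1+\mathbb EX)-v/2.$$
Lemma 6 gives $mv\le20\eta^2n^{-\zeta}\le\eta$. Writing $Y_1,\dots,Y_m$ for the values of $Y$ in the blocks, we obtain
$$\ln(B_1^m/A^m)\ge\sum_{i=1}^m(Y_i-\mathbb EY)-\eta/2. \tag{3}$$

We use the lower tail bound for non-negative variables [17]. For $\lambda\ge0$,
$$\mathbb Ee^{-\lambda Y}\le1-\lambda\mathbb EY+\lambda^2v/2\le\exp(-\lambda\mathbb EY+\lambda^2v/2).$$
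By Markov's inequality with $\lambda=\eta/(2mv)$, the sum in (3) is below $-\eta/2$ with probability at most $\exp(-\eta^2/(8mv))\le\exp(-n^\zeta/160)$. Outside this event, $B_1^m\ge e^{-\eta}A^m\ge(1-\eta)A^m$.

Write $B_1^m-(1-\eta)A^m=R_+-R_-$, separating the positive and negative parts. The mass $\delta$ of $R_-$ is at most $\exp(-n^\zeta/160)$, and $R_+$ has mass $\eta+\delta$. The distribution
$$(1-\eta)A^m+\eta\,\frac{R_+}{\eta+\delta}$$
is an $\eta$-contamination of $A^m$, and its distance from $B_1^m$ is at most $2\delta$. □

### 2.4 Step 4: Turn a learner into a test

A *source* takes a long pair $(t,J)$ and returns a fresh random sequence in $V^t$. The *planted source* returns a sequence with density $1+\theta f_J$ relative to the uniform distribution. The *null source* returns a uniform sequence.

**Lemma 9** *Suppose that $n^\zeta$-bounded loss trees of height two can be weakly learned at contamination $\eta$, with constant $\epsilon$, in time $S(n)\le n^{\log n}$. Then there is a test which runs in time $S(n)\,\mathrm{poly}(n)$ and makes at most $n(S(n)+n)$ calls to a source. For every $\sigma$ it accepts the planted source with probability at least $\epsilon-o(1)$. It accepts the null source with probability $o(1)$.*

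**Proof:** We first generate one block. Draw $t$ from the Poisson distribution and $J$ with probability $a_J$. If $(t,J)$ is short, output a uniform sequence of length $t$. If it is long, then with probability $1/(1+\theta)$ output the answer of the source, and otherwise start again.

With the planted source, the output probability is proportional to
$$\mu\cdot\Big[(1+\theta)\Lambda+\sum_{\text{long}}a_J(1+\theta f_J)\Big]=\mu\cdot(1+\theta G).$$
So the output has distribution $B_1$. With the null source it has distribution $B_0$. Thus $m$ calls suffice to generate a sample from $D_1$ or $D_0$ respectively.

Run the learner on such samples, rejecting if it does not output a circuit $H$ within time $S(n)$. Let
$$W=\{x:H(x)>nP(x)\}.$$
Generate $n$ further samples using the source, and $n$ samples from $P$. Accept if the frequency of $W$ in the first set exceeds its frequency in the second by at least $\epsilon/4$. With probability $1-o(1)$, both frequencies are within $o(1)$ of their expectations.

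For the null source, Observation 7 gives $D_0(W)-P(W)=o(1)$ whatever circuit was output. The test therefore accepts with probability $o(1)$.

For the planted source, Lemma 8 shows that the learner's whole input is within $o(1)$ of samples from an $\eta$-contamination of $M$. By Observation 4, with probability at least $\epsilon-o(1)$ the circuit $H$ is a distribution with $\mathrm{var}(M,H)\le2-\epsilon$. In that case $P(W)\le1/n$ and $\sum_x\min(M(x),H(x))\ge\epsilon/2$. By Lemma 5,
$$\sum_{x\notin W}\min(M(x),H(x))\le\sum_x\min(M(x),nP(x))\le\sqrt n\sum_x\sqrt{M(x)P(x)}=o(1).$$
Hence $M(W)\ge\epsilon/2-o(1)$. Lemma 8 then gives $D_1(W)\ge\epsilon/2-o(1)$, so in this case the test accepts with probability $1-o(1)$. □

### 2.5 Proof of Theorem 1

Take $\ell=1$ and $\zeta=\min(\kappa,\gamma/5,1/25)$. Then $\eta\le n^{-1/4+\gamma}$, so the given learner satisfies the hypothesis of Lemma 9. Here $g=1$ and $\pi=1/2$. A sequence is a list $e_1,\dots,e_t$ of literals, and $f_J=\prod_{i\in J}\sigma(e_i)$.

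Let $h=\lceil\sqrt r\rceil$ and $\mathbb F=\mathbb F_{2^h}$, with trace map $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. By padding the secret with zeros and the examples with random bits, we may assume $r=h^2$. Identify $\mathbb F_2^r$ linearly with the polynomials over $\mathbb F$ of degree less than $h$. The secret $z$ is now such a polynomial. Define
$$\mathcal E=\mathbb F\times\mathbb F\times\mathbb F_2,\qquad \sigma(c,u,b)=(-1)^{\mathrm{Tr}(u\,z(c))+b}.$$
The bit $b$ ensures that $\sigma$ takes each value equally often. Set $d=2h$, $\theta=1-2\nu$ and $n=2^{Ch}$. For a large enough constant $C$, condition (1) holds for all large $r$.

We answer a call $(t,J)$ using one example $(\xi,y)$. The literals outside $J$ are uniform. The literals $e_i=(c_i,u_i,b_i)$ with $i\in J$ are chosen as follows.

1. Choose the $c_i$ independently and uniformly. Fail if fewer than $h$ distinct values occur.
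2. Choose $(u_i)_{i\in J}$ uniformly subject to the condition that $\sum_{i\in J}\mathrm{Tr}(u_i\,z'(c_i))=\langle\xi,z'\rangle$ for every polynomial $z'$ of degree less than $h$.
3. Choose $(b_i)_{i\in J}$ uniformly subject to $\sum_{i\in J}b_i=y$.

Suppose the first step does not fail. Then the map $z'\mapsto(z'(c_i))_{i\in J}$ is injective, so its transpose under the trace form is surjective. The second step is therefore a solvable linear system over $\mathbb F_2$. Since $\xi$ is uniform, $(u_i)$ is uniform given $(c_i)$.

If $y$ is a uniform bit, then $(b_i)$ is also uniform, and we have the null source. Otherwise,
$$\prod_{i\in J}\sigma(e_i)=(-1)^{\langle\xi,z\rangle+y}.$$
This is $+1$ with probability $1-\nu$, independently of $(c_i,u_i)$. So $(b_i)$ has conditional density $1+\theta f_J$, and we have the planted source.

A failure requires at least $h$ of the first $2h$ values $c_i$ to repeat an earlier value. Its probability is at most
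$$\binom{2h}{h}\Big(\frac{2h}{2^h}\Big)^h=2^{-(1-o(1))h^2}.$$
The test of Lemma 9 makes $n^{o(\log n)}=2^{o(h^2)}$ calls, so failures change its acceptance probability by $o(1)$. It therefore solves the noisy parity problem with advantage $\epsilon-o(1)$. □

### 2.6 Proof of Theorem 2

Suppose a polynomial-time weak learner exists. Choose $\ell$ and $\zeta\le\min(\kappa,1/25)$ with $\beta/2+5\zeta\le\gamma$, so that $\eta\le n^{-1/2+\gamma}$. Let $\mathcal E$ be the $2K$ literals, let $\sigma$ be the planted assignment, and let $n=\lceil(2K)^{\ell/\zeta}\rceil$.

Choose $C$ with $3\tau n(S(n)+n)\le K^C$ for all large $K$. Take the constant $d$ given by Assumption 2, increased if necessary so that $d\ge3/(\beta\zeta)$. Set $\theta=2^{-3\tau/d}$. Since $\tau\le\beta^{-1}\ln n$, condition (1) holds for large $K$.

Let $\mathcal F$ be the finite family of functions $\pm I_0\phi_1\cdots\phi_j$, where $d\le j<2d$ and the remainder has any length from $0$ to $g-1$. We regard these as functions of the $\sigma$-values of their literals. Each is bounded by 1. Each has no Fourier coefficient of degree less than $d$, because it contains at least $d$ mean-zero factors on disjoint arguments. Give the members of $\mathcal F$ disjoint sets of arguments and put
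$$\psi=\prod_{f\in\mathcal F}(1+f/2).$$
Then $\psi$ is a fixed $d$-resilient function. For any $f\in\mathcal F$, the corresponding part of a planted clause has density $1+f/2$.

To answer a call $(t,J)$, split $J$ into $j\le3\tau/d$ groups with sizes between $d$ and $2d-1$. Attach the remainder to the first group. This writes $f_J=F_1\cdots F_j$, where the $F_i\in\mathcal F$ have disjoint arguments.

Choose signs $y_1,\dots,y_j$ uniformly subject to their product being 1. Fill the arguments of $F_i$ from the part of a fresh clause that corresponds to $y_iF_i$. Fill all other positions uniformly. With planted clauses, the resulting density is
$$\mathbb E_y\prod_{i=1}^j(1+y_iF_i/2)=1+2^{-j}f_J.$$
Return this sequence with probability $\theta2^j\le1$, and otherwise return a uniform sequence.

Planted clauses give the planted source, and uniform clauses give the null source. The test of Lemma 9 runs in polynomial time and uses at most $K^C$ clauses. This contradicts Assumption 2. □

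## 3 The Algorithm

Let $M$ be a $k$-bounded loss tree. After merging consecutive edges with the same leaves below them, each edge is determined by its set $C$ of descendant leaves. Write $e^{-w_C}$ for the probability that this edge keeps a 1, and put $w_C=0$ for all other sets. A sample is generated by losing each set $C$ independently with probability $1-e^{-w_C}$. A leaf is 1 exactly when no set containing it is lost.

**Observation 10** *Loss trees with weights $w$ and $w'$ have variation distance at most $2\sum_C|w_C-w'_C|$.*

**Proof:** Couple the losses of each set $C$ so that they differ with probability at most $|w_C-w'_C|$. □

Let $m_i=\Pr(x_i=1)$, and let $c_{ij}$ be the covariance of $x_i$ and $x_j$. The description above gives
$$-\ln m_i=\sum_{C\ni i}w_C,\qquad s_{ij}:=\ln\Big(1+\frac{c_{ij}}{m_im_j}\Big)=\sum_{C\supseteq\{i,j\}}w_C. \tag{4}$$
Norms in this section are Euclidean. We may assume that $\eta$ is below a small constant, since otherwise Theorem 3 is trivial.

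### 3.1 Step 1: Estimate the means and covariances robustly

For polynomials in a vector $u$, write $F\preceq F'$ if $F'-F$ is a sum of squares. We use the following result.

**Theorem 11** ([13, Theorem 6.1]; see also [16]) *For every $\gamma>0$ there is a constant $t_0$ with the following property. Let $Z$ be a random vector in $[-1,1]^N$ and let $B\ge1$. Suppose that $\mathbb E\langle u,Z-\mathbb EZ\rangle^t\preceq B^t\|u\|^t$ for all even $t\le t_0$. Let $\eta$ be sufficiently small, and take $\mathrm{poly}(N,1/\eta)$ samples of $Z$, of which an $\eta$ fraction are replaced arbitrarily. Then a polynomial-time algorithm estimates $\mathbb EZ$ within distance $O(B\eta^{1-\gamma})$, with probability at least $9/10$.*

From two independent samples $x,x'$ of $M$, form
$$Z=\Big((x_i)_i,\ \big(\tfrac12(x_i-x'_i)(x_j-x'_j)\big)_{i<j}\Big).$$
Its mean lists the $m_i$ and the $c_{ij}$. The next lemma is proved in the Appendix.

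**Lemma 12** *For every even $t$, $\mathbb E\langle u,Z-\mathbb EZ\rangle^t\preceq(4tk)^t\|u\|^t$.*

Pair up the samples. With probability at least $9/10$, at most a $4\eta$ fraction of the pairs contain a contaminated sample. So with probability at least $2/3$, Theorem 11 gives estimates with
$$\|\hat m-m\|,\ \|\hat c-c\|\le\Delta=O(k\eta^{1-\gamma}).$$
Move each $\hat m_i$ to the nearest point of $[1/k,1]$ and each $\hat c_{ij}$ to the nearest point of $[0,1]$. This does not increase the errors. Define $\hat s_{ij}=\ln(1+\hat c_{ij}/(\hat m_i\hat m_j))$.

**Observation 13** $\|\hat s-s\|\le3k^4\Delta$.

**Proof:** We have
$$|\hat s_{ij}-s_{ij}|\le k^2|\hat c_{ij}-c_{ij}|+k^3c_{ij}\big(|\hat m_i-m_i|+|\hat m_j-m_j|\big).$$
For each $i$, fewer than $k$ of the $c_{ij}$ are non-zero. Hence $\|\hat s-s\|\le k^2\Delta+k^3\sqrt{2k}\,\Delta$. □

### 3.2 Step 2: Construct the tree by single linkage

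Let $f$ assign a non-negative number to each pair of leaves. For $y>0$, consider the graph of pairs with $f_{ij}>y$. For $|C|\ge2$, let $w_C(f)$ be the measure of the set of $y$ for which $C$ is a connected component of this graph. Any two sets of positive weight are nested or disjoint. These sets and their weights can be read from a maximum spanning tree of $f$. We also have
$$\sum_{C\ni i,\ |C|\ge2}w_C(f)=\max_jf_{ij}. \tag{5}$$
By (4), $s_{ij}$ is the weighted depth of the least common ancestor of $i$ and $j$. Hence $w_C(s)=w_C$.

**Lemma 14** $\sum_{|C|\ge2}|w_C(f)-w_C(f')|\le3\sqrt{2n}\,\|f-f'\|$.

**Proof:** Take a maximum spanning tree for $f$ and one for $f'$. Their union has fewer than $2n$ pairs. Setting both functions to zero outside the union changes no component at any level.

Now turn $f$ into $f'$ one pair at a time. Changing one value by $\delta$ affects an interval of levels of length $\delta$. At each such level, the most that can happen is that two components are exchanged for their union. So the weights change by at most $3\delta$ in total. Summing over the pairs and applying the Cauchy-Schwarz inequality proves the lemma. □

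The algorithm outputs the loss tree $M'$ with weights
$$\hat w_C=w_C(\hat s)\quad(|C|\ge2),\qquad \hat w_{\{i\}}=\max\Big(0,\,-\ln\hat m_i-\max_j\hat s_{ij}\Big).$$

### 3.3 Proof of Theorem 3

By (4) and (5),
$$|\hat w_{\{i\}}-w_{\{i\}}|\le k|\hat m_i-m_i|+\max_j|\hat s_{ij}-s_{ij}|.$$
The sum of these errors over all leaves is at most $\sqrt n\,(k\Delta+\sqrt2\,\|\hat s-s\|)$. Lemma 14 bounds the error on the other sets. By Observations 10 and 13,
$$\mathrm{var}(M,M')=O(k^4\sqrt n\,\Delta)=O(k^5\sqrt n\,\eta^{1-\gamma}).\qquad\square$$

## 4 Appendix

### 4.1 Proof of Lemma 12

We use three facts about the relation $\preceq$, for even $t$.

* **Convexity.** A non-negative homogeneous polynomial in two variables is a sum of squares. Hence $(X+Y)^t\preceq2^{t-1}(X^t+Y^t)$ and $Y^t+tY^{t-1}(X-Y)\preceq X^t$. The second gives $(\mathbb EX)^t\preceq\mathbb EX^t$ for a random linear form $X$ in $u$.
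* **Powers.** If $0\preceq F\preceq F'$, then $F^j\preceq F'^j$ for every positive integer $j$.
* **Hypercontractivity** [14, Theorem 1.4]. Let $f$ be a multilinear polynomial of degree at most two in independent uniform signs, whose coefficients $\hat f_J$ are linear forms in $u$. Then $\mathbb Ef^t\preceq(t-1)^t\big(\sum_J\hat f_J^2\big)^{t/2}$.

Group the leaves according to the child of the root from which they descend. The groups are independent, because the root is constant, and each has at most $k$ leaves. Write
$$\langle u,Z\rangle=\sum_aL_a+\sum_{a<b}L_{ab}.$$
Here $L_a$ collects the coordinates inside group $a$, and $L_{ab}$ collects the pairs with one leaf in each of groups $a$ and $b$. These forms use disjoint sets of at most $k^2$ coordinates of $u$, with coefficients in $[-1,1]$. The Cauchy-Schwarz inequality has a sum-of-squares proof, so
$$\sum_aL_a^2\preceq k^2\|u\|^2,\qquad \sum_{a<b}L_{ab}^2\preceq k^2\|u\|^2.$$

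Let the $\varepsilon_a$ be independent uniform signs. The restrictions of $x-x'$ to the groups are independent and symmetric. Hence $\mathbb EL_{ab}=0$, and $\sum L_{ab}$ has the same distribution as $\sum\varepsilon_a\varepsilon_bL_{ab}$. Applying hypercontractivity to the signs gives
$$\mathbb E\Big(\sum_{a<b}L_{ab}\Big)^t\preceq(tk)^t\|u\|^t.$$

Let $(L'_a)$ be an independent copy of $(L_a)$, and note that $\sum_a(L_a-L'_a)^2\preceq4k^2\|u\|^2$. Convexity, symmetry and hypercontractivity give
$$\mathbb E\Big(\sum_a(L_a-\mathbb EL_a)\Big)^t\preceq\mathbb E\Big(\sum_a\varepsilon_a(L_a-L'_a)\Big)^t\preceq(2tk)^t\|u\|^t.$$

Combining the two bounds by convexity,
$$\mathbb E\langle u,Z-\mathbb EZ\rangle^t\preceq2^{t-1}\big((tk)^t+(2tk)^t\big)\|u\|^t\preceq(4tk)^t\|u\|^t.\qquad\square$$
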